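# THE MINIMAX COST OF DETERMINISTIC NOISE IN NONSMOOTH CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a Lipschitz convex function can be minimized from $N$ subgradients corrupted by deterministic noise. The noise may be adversarial. We assume only that its sum over any $t$ consecutive calls has Euclidean norm at most $\omega(t)$, where $\omega$ is concave and nondecreasing. For every such $\omega$ we find, within absolute constant factors, the smallest error that a deterministic method can guarantee in all dimensions. Apart from a regime where the starting point is already optimal in order, the averaged projected subgradient method attains this error, with repeated queries if a single noise term can exceed the Lipschitz constant. The noise-free rate $N^{-1/2}$ survives if and only if $\sum_t\omega(t)t^{-3/2}<\infty$. For $\omega(t)=\sigma\sqrt t$, the cancellation typical of random noise, we also find the leading constant: the minimax error is asymptotic to $\sigma D\ln N/(\pi\sqrt N)$, where $D$ bounds the initial distance to the optimal set. As applications, we obtain the noise threshold for exact convergence to sharp minima, and the optimal dimension-free rate for networks whose nodes have unequal fixed delays.

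## 1. INTRODUCTION

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X, \tag{1.1}$$

where $f:\Re^n\to\Re$ is convex and $X$ is closed and convex. We write $f^*$ for the optimal value, $X^*$ for the optimal set, $\|\cdot\|$ for the Euclidean norm, and $x'y$ for the inner product. The noisy subgradient method starts at $x_0\in X$ and iterates

$$x_{k+1}=\mathcal P_X[x_k-\alpha\tilde g_k],\qquad \tilde g_k=g_k+r_k. \tag{1.2}$$

Here $\mathcal P_X$ is the projection on $X$, $r_k$ is the noise, and $g_k$ is an $\epsilon$-subgradient, so that $f(y)\ge f(x_k)+g_k'(y-x_k)-\epsilon$ for all $y$. The output after $N$ steps is $\bar x_N=\frac1N\sum_{k<N}x_k$.

Nedić and Bertsekas [NeB10] analyzed this iteration for arbitrary noise with $\|r_k\|\le R$. On a compact set, their bounds contain a term $Rd$ that no stepsize removes, where $d$ bounds the distance from the iterates to $X^*$. Zero-mean independent noise of the same size leaves no such term. What separates the two cases is cancellation among successive errors, which a bound on $\|r_k\|$ cannot express. We ask how much cancellation is needed, and how much accuracy a given amount buys. The following assumption holds throughout.

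**Assumption 1.1:** The function $f$ is $C$-Lipschitz with $C>0$, the set $X^*$ is nonempty, and

$$\Big\|\sum_{k=s}^{s+t-1}r_k\Big\|\le\omega(t),\qquad\forall\ s\ge0,\ t\ge1, \tag{1.3}$$

where the *modulus* $\omega$ is concave and nondecreasing, with $\omega(0)=0$.

The noise may depend on $f$ and on the query points. The model of [NeB10] is the case $\omega(t)=Rt$. Concavity costs at most a factor 2, because the smallest nondecreasing bound in (1.3) for a given bounded sequence is subadditive.

Let $\mathcal E_N$ be the smallest value of $f(\text{output})-f^*$ that a deterministic method can guarantee after $N$ calls. The guarantee must hold in every dimension, for all instances that satisfy Assumption 1.1 and $dist(x_0,X^*)\le D$. The method knows $X,x_0,C,D,\epsilon,\omega$, may query any points, and must output a point of $X$. We even give it the exact value of $f$ at each query point, although our upper bounds do not use function values. Define

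$$S_N=C+\sum_{t=1}^N\frac{\omega(t)}{t^{3/2}},\qquad V_N=C+\sum_{t=1}^N\frac{\min\{\omega(t),Ct\}}{t^{3/2}}.$$

These coincide when $\omega(1)\le C$. Our main result (Prop. 3.1) is that, within absolute constant factors,

$$\mathcal E_N\asymp\min\Big\{CD,\ \epsilon+\frac{DV_N}{\sqrt N}\Big\}. \tag{1.4}$$

In particular, for $\epsilon=0$ we have $\mathcal E_N=O(N^{-1/2})$ exactly when $\sum_t\omega(t)t^{-3/2}$ converges. For $\omega(t)=\sigma t^\beta$, the error has order $N^{-1/2}$ if $\beta<1/2$ and order $N^{\beta-1}$ if $1/2<\beta\le1$. At the critical exponent, with $\epsilon=0$ and $C,D,\sigma$ fixed, we prove (Prop. 4.1) that

$$\omega(t)=\sigma\sqrt t\quad\Longrightarrow\quad \mathcal E_N=\big(1+o(1)\big)\frac{\sigma D\ln N}{\pi\sqrt N}, \tag{1.5}$$

and that method (1.2) attains this value. Martingale difference noise of variance $\sigma^2$ satisfies the same window bound in mean square, and permits expected error $O(N^{-1/2})$. Thus, keeping the cancellation of random noise while giving up its randomness costs exactly a logarithm.

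Earlier work on bounded deterministic noise includes Polyak [Pol87] and Solodov and Zavriev [SoZ98]. Gösgens and Van Parys [GöV25] obtain nearly matching upper and lower bounds under a budget on $\sum_k\|r_k\|^2$, the lower bound applying to methods that satisfy a cone condition. These models restrict the sizes of the errors and give no credit for cancellation. Conditions on partial sums go back to Kushner and Clark [KuC78], and characterize convergence of stochastic approximation in suitable settings [WCK96]. Finite-time bounds for correlated noise are known for smooth objectives [KMC23], strongly monotone problems [CYO26], and mixing samples [DAJ12].

The standard way to use (1.3) is to sum by parts over blocks of length $B$, bounding the motion within a block by $O(\alpha B)$. On a compact set this gives an error of order $1/(\alpha N)+\alpha\,\omega(B)+\omega(B)/B$, which for $\omega(t)=\sqrt t$ is at best $N^{-1/3}$. We know of no earlier characterization such as (1.4) or (1.5). The series in (1.4) has the form of the Maxwell–Woodroofe condition for the central limit theorem [MaW00], although no probability is involved here.

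Our upper bound rests on a self-bounding property. The noise can do harm only by correlating with the motion of the iterates, and this motion is in turn controlled, at every time scale, by the accumulated error in $f$. Two ingredients are borrowed. One is the dyadic splitting of Young [You36] and of Peligrad and Utev [PeU05]. The other is the use of an earlier iterate as the comparison point, as in last-iterate analysis [ShZ13]. The lower bounds combine the resisting oracle of Nemirovski and Yudin [NeY83] with noise that postpones information by many different amounts at once.

**Motivating Example**

In the network of [NeB10], a fusion center minimizes $f=\sum_{i=1}^m f_i$ using subgradients sent by $m$ nodes. Rounding each coordinate to a multiple of $1/Q$ gives $\omega(t)=Rt$ with $R=m\sqrt n/(2Q)$. If each node instead carries its rounding residual over to its next message (error feedback, cf. [KRS19]), then $\omega(t)=2R\min\{t,1\}$. If messages are exact but node $i$, with Lipschitz constant $C_i$, is late by $\tau_i$ iterations, then $\omega(t)=2\sum_iC_i\min\{t,\tau_i\}$. The noise need not diminish in any of these cases, yet only the first has an error floor.

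**Paper Organization**

Section 2 analyzes method (1.2), including a stepsize rule that does not require $\omega$. Section 3 proves (1.4), and Section 4 proves (1.5). Sections 5 and 6 treat sharp minima and networks with delays.

## 2. CONVERGENCE PROPERTIES OF THE SUBGRADIENT METHOD

Put

$$d_k=dist(x_k,X^*),\qquad e_k=f(x_k)-f^*,\qquad G=C+\omega(1),\qquad v=2\alpha\epsilon+\alpha^2G^2.$$

Every $\epsilon$-subgradient of $f$ has norm at most $C$, so $\|\tilde g_k\|\le G$. Since projection is nonexpansive, for $y\in X$ and $s<t$ we have

$$\|x_t-y\|^2\le\|x_s-y\|^2-2\alpha\sum_{k=s}^{t-1}\big(f(x_k)-f(y)+r_k'(x_k-y)\big)+(t-s)v. \tag{2.1}$$

For an interval $I=\{s,\dots,t-1\}$, define

$$r_I=\sum_{k\in I}r_k,\qquad \Delta_I=\|x_t-x_s\|,\qquad A_I=-\sum_{k\in I}r_k'(x_k-x_s).$$

These quantities are zero if $I$ is empty. Taking $y=\mathcal P_{X^*}[x_s]$ in (2.1) gives

$$\|x_t-y\|^2+2\alpha\sum_{k\in I}e_k\le d_s^2+2\alpha A_I+2\alpha\,\omega(|I|)\,d_s+|I|v, \tag{2.2}$$

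while taking $y=x_s$ gives

$$\Delta_I^2\le2\alpha\sum_{k\in I}(e_s-e_k)+2\alpha A_I+|I|v. \tag{2.3}$$

Fix a horizon $N$ and let $E=\sum_{k<N}e_k$. The *windows* of length $h$ are the sets

$$I_s^h=\{s,\dots,s+h-1\}\cap\{0,\dots,N-1\},\qquad s\in\mathbb Z.$$

Each $k\in\{0,\dots,N-1\}$ lies in $I_s^h$ for exactly $h$ values of $s$. Define

$$q_h=\frac1h\sum_s\Delta_{I_s^h}^2,\qquad a_h=\frac1h\sum_s|A_{I_s^h}|,\qquad \bar a_h=\frac1h\sum_sA_{I_s^h}.$$

Thus $q_h$ is the quadratic variation of the path at lag $h$. For a power of two $B$, put

$$W_B=\sum_{h=1,2,4,\dots,B/2}\frac{\omega(h)}{\sqrt h},\qquad W_1=0.$$

The first lemma bounds the effect of the noise in terms of the quadratic variation.

**Lemma 2.1:** Let $B$ be a power of two, and let $q$ be the maximum of $q_h$ over the powers of two $h\le B$. Then for each such $h$,

$$a_h\le\tfrac12W_B\sqrt{Nq}.$$

**Proof:** If $I=\{s,\dots,t-1\}$ is immediately followed by the interval $J$, then

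$$A_{I\cup J}=A_I+A_J-r_J'(x_t-x_s).$$

Apply this to $I_s^{2h}=I_s^h\cup I_{s+h}^h$. Both parts are nonempty only if $0<s+h<N$. Summing over $s$ and using the Cauchy–Schwarz inequality, we get

$$2h\,a_{2h}\le2h\,a_h+\omega(h)\sum_{s:\,0<s+h<N}\Delta_{I_s^h}\le2h\,a_h+\omega(h)\sqrt{Nhq_h}.$$

Divide by $2h$ and iterate, starting from $a_1=0$. **Q.E.D.**

We now bound the quadratic variation in terms of $E$ and combine the two estimates.

**Proposition 2.1:** For a power of two $B$ and any $N\ge1$, let

$$U=d_0^2+2\alpha\,\omega(B)d_0+2\alpha\frac{\omega(B)}B\sum_{k<N}d_k+Nv,\qquad p=\alpha W_B\sqrt N.$$

Then, with $q$ as in Lemma 2.1,

$$d_N^2+2\alpha E\le\big(\sqrt U+\sqrt3\,p\big)^2,\qquad q\le\big(\sqrt{5U}+3p\big)^2. \tag{2.4}$$

**Proof:** For each residue of $s$ modulo $B$, the windows $I_s^B$ partition $\{0,\dots,N-1\}$. Sum (2.2) over this partition, using $d_t\le\|x_t-y\|$, and then average over the $B$ residues. There are $B-1$ nonempty windows with $s<0$, and all of them start at $0$. Hence

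$$d_N^2+2\alpha E\le U+2\alpha\bar a_B. \tag{2.5}$$

Next let $h\le B$. For $I=I_s^h$ with $0\le s<N$, Eq. (2.3) and $e_k\ge0$ give

$$\Delta_I^2\le2\alpha he_s+2\alpha|A_I|+|I|v.$$

Each of the $h-1$ remaining nonempty windows has the form $I=\{0,\dots,t-1\}$. For these, Eq. (2.2) with $y=\mathcal P_{X^*}[x_0]$ gives

$$\Delta_I^2\le2d_0^2+2\|x_t-y\|^2\le4d_0^2+4\alpha\,\omega(B)d_0+4\alpha|A_I|+2|I|v.$$

Adding all these bounds and dividing by $h$, we obtain

$$q_h\le2\alpha E+4\alpha a_h+4U. \tag{2.6}$$

Let $z$ be the maximum of $2\alpha a_h$ over the powers of two $h\le B$. By (2.5) and (2.6), $q\le5U+3z$. By Lemma 2.1, $z\le p\sqrt q$. Thus $z^2\le p^2(5U+3z)$, which implies $z\le3p^2+p\sqrt{5U}$. Substituting this in $d_N^2+2\alpha E\le U+z$ and in $q\le5U+3z$ yields (2.4). **Q.E.D.**

If $d_k\le d$ for all $k$, then letting $N\to\infty$ gives, for every power of two $B$,

$$\limsup_{N\to\infty}f(\bar x_N)-f^*\le\left(\sqrt{\epsilon+\frac{\omega(B)}Bd+\frac{\alpha G^2}2}+W_B\sqrt{\frac{3\alpha}2}\right)^2.$$

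For $B=1$ this is the tolerance in Prop. 2.1 of [NeB10]. A larger $B$ replaces the noise level by its average over $B$ steps, at a cost that vanishes with $\alpha$.

To choose $B$, note that $\omega(t)/t$ is nonincreasing. Therefore, for integers $0\le u<w$,

$$\sum_{u<t\le w}\frac{\omega(t)}{t^{3/2}}\ge(w-u)\frac{\omega(w)}{w^{3/2}}. \tag{2.7}$$

Applying this to dyadic ranges gives

$$W_B+\frac{\omega(B)}{\sqrt B}\le2S_N,\qquad\text{for all powers of two }B\le N. \tag{2.8}$$

**Proposition 2.2:** If $d_0\le D$ and $\alpha=D/(S_N\sqrt N)$, then

$$f(\bar x_N)-f^*\le4\epsilon+108\,\frac{DS_N}{\sqrt N}.$$

**Proof:** Take the power of two $B\in(N/2,N]$. By (2.8) and $G\le S_N$,

$$\alpha W_B\sqrt N\le2D,\qquad\alpha\,\omega(B)\le2D,\qquad\alpha N\frac{\omega(B)}B\le3D,\qquad\alpha^2G^2N\le D^2. \tag{2.9}$$

Let $M=\max_{k\le N}d_k$. For every horizon $t\le N$ we have $U\le6D^2+6DM+2\alpha N\epsilon$. Hence (2.4) and $12DM\le72D^2+M^2/2$ give

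$$d_t^2+2\alpha\sum_{k<t}e_k\le2U+6p^2\le T+\tfrac12M^2,\qquad T=108D^2+4\alpha N\epsilon.$$

Maximizing over $t$ shows that $M^2\le2T$, and hence $2\alpha E\le2T$. By convexity, $f(\bar x_N)-f^*\le E/N\le T/(\alpha N)$. **Q.E.D.**

This stepsize depends on $\omega$. When $X$ has diameter at most $d$, the dependence can be removed by monitoring $q_h$, which is computable from the iterates. The rule below is modeled on the path-based procedure of [Brä93] and [GoK99], with quadratic variation in place of path length.

**The Variation-Based Procedure.** Start with $\alpha=d/(C\sqrt N)$ and perform $N$ steps of (1.2), divided into phases. After each step, compute $q_h$ for the path of the current phase, for all powers of two $h\le N$. If some $q_h$ exceeds $200d^2$, halve $\alpha$ and begin a new phase at the current point.

**Proposition 2.3:** Let $X$ have diameter at most $d$, and let $\epsilon=0$ and $\omega(1)\le C$. Then the procedure satisfies

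$$f(\bar x_N)-f^*\le24\,\frac{dS_N}{\sqrt N}\sqrt{2+\log_2(S_N/C)}.$$

**Proof:** If $\alpha\le d/(S_N\sqrt N)$, then (2.9) holds with $D=d$, so $U\le12d^2$ and $p\le2d$. By (2.4), $q\le200d^2$, and no further halving occurs. Consequently all stepsizes are at least $d/(2S_N\sqrt N)$, and the number of phases is $P\le2+\log_2(S_N/C)$.

One step changes $h$ windows of length $h$, so it increases $q_h$ by at most $d^2$. Hence $q\le201d^2$ at the end of every phase. Consider phase $j$, with length $N_j$ and stepsize $\alpha_j$. Apply (2.5), Lemma 2.1 and (2.8) with the power of two $B\in(N_j/2,N_j]$. The sum of the $e_k$ over the phase is then at most

$$\frac{d^2}{2\alpha_j}+\frac{\alpha_jG^2N_j}2+\big(2+3+\sqrt{201}\big)\,dS_N\sqrt{N_j}.$$

Summed over the phases, each of the first two terms contributes at most $2dS_N\sqrt N$. The third contributes at most $20dS_N\sqrt{PN}$. **Q.E.D.**

## 3. LOWER BOUNDS AND THE MINIMAX ERROR

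For the lower bounds, $X$ is the ball of radius $D$ centered at $x_0=0$, and $n\ge3N+2$. The query points are denoted $z_0,\dots,z_{N-1}$, and the output is $z_N$.

Fix $L\le N$ and scalars $b_{i,s}\ge0$, for $1\le i\le m$ and $0\le s\le L$. Given orthonormal vectors $w_0,\dots,w_{N+L}$, define

$$u_{i,l}=\sum_{s=0}^Lb_{i,s}w_{l+s},\qquad f_i(x)=\max_{0\le l\le N}u_{i,l}'x,\qquad f=\sum_{i=1}^mf_i. \tag{3.1}$$

Let $l_i(k)$ be the smallest index that attains the maximum in $f_i(z_k)$. Then $g_{i,k}=u_{i,l_i(k)}$ is a subgradient of $f_i$ at $z_k$. We set $g_{i,k}=0$ for $k<0$.

Call a rule for answering the queries *causal* if it has the following property. Whenever $l_i(j)\le j$ for all $i$ and all $j\le k$, every vector returned at call $k$ is a linear combination of $w_0,\dots,w_k$, with coefficients determined by those indices.

**Lemma 3.1:** For every causal rule and every deterministic method, which may also receive $f(z_k)$, there are orthonormal vectors $w_j$ such that $l_i(k)\le k$ for all $i,k$, and

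$$f(z_N)-f^*\ge\frac{D}{\sqrt{N+L+1}}\sum_{i,s}b_{i,s}.$$

**Proof:** After the method has chosen $z_k$, with $k<N$, select a unit vector $w_k$ orthogonal to $z_0,\dots,z_k$ and to $w_0,\dots,w_{k-1}$. After it has chosen $z_N$, select the remaining $w_j$ orthogonal to one another and to all earlier vectors. Then $w_j'z_k=0$ whenever $j\ge k$.

The numbers $u_{i,l}'z_k$ are therefore determined by $w_0,\dots,w_{k-1}$, and they vanish for $l\ge k$. Thus $f(z_k)$ and $l_i(k)$ are known when call $k$ is answered, and $l_i(k)\le k$. By causality, the answer uses only vectors already selected, so the construction is consistent.

Finally, $f_i(z_N)\ge u_{i,N}'z_N=0$ for each $i$. The feasible point $-D(N+L+1)^{-1/2}\sum_jw_j$ has value $-D(N+L+1)^{-1/2}\sum_{i,s}b_{i,s}$. **Q.E.D.**

**Remark 3.1:** The same error bound holds in expectation, as a supremum over instances, for randomized methods that query in $X$ and receive function values rounded to multiples of a fixed $\xi>0$.

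To see this, replace $u_{i,l}'x$ by $u_{i,l}'x-l\eta$ in (3.1), with $\eta>0$. Draw the orthonormal system uniformly at random, and switch the noise off permanently if some $l_i(k)$ exceeds $k$. The number of possible lists of indices $l_i(k)\le k$ and rounded values is bounded independently of $n$. For a fixed list and a fixed random seed, $z_k$ is a function of $w_0,\dots,w_{k-1}$, so $(w_j'z_k)^2$ has mean at most $D^2/(n-k)$ for $j\ge k$. Hence, with probability tending to 1 as $n\to\infty$, we have $|u_{i,l}'z_k|<\eta/2$ for all lists, all $i$, and all $l\ge k$. On this event, induction shows that the actual run follows one of the lists, and $f(z_N)\ge-m(N+1)\eta$. Let $n\to\infty$ and then $\eta\to0$.

The first causal rule that we use simply delays each component.

**Lemma 3.2:** Let $C_i\ge0$, and let $\tau_i\in\{0,\dots,N\}$. Suppose that call $k$ returns $f(z_k)$ and the vectors $g_{i,k-\tau_i}$, $i=1,\dots,m$. Then for every deterministic method there are $C_i$-Lipschitz convex functions $f_i$ such that

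$$f(z_N)-f^*\ge\frac{D}{\sqrt{2N+1}}\sum_iC_i\sqrt{1+\tau_i}.$$

Moreover, for any $C_i$-Lipschitz components, the noise $r_k=\sum_i(g_{i,k-\tau_i}-g_{i,k})$ has modulus $2\sum_iC_i\min\{t,\tau_i\}$.

**Proof:** Take $L=N$, with $b_{i,s}=C_i/\sqrt{1+\tau_i}$ for $s\le\tau_i$ and $b_{i,s}=0$ otherwise. Then $\|u_{i,l}\|=C_i$. If $l_i(k-\tau_i)\le k-\tau_i$, the vector $g_{i,k-\tau_i}$ involves only $w_0,\dots,w_k$. So the rule is causal and Lemma 3.1 applies.

A sum of $g_{i,k-\tau_i}-g_{i,k}$ over $t$ consecutive values of $k$ telescopes to at most $2\min\{t,\tau_i\}$ terms, each of norm at most $C_i$. **Q.E.D.**

Every concave modulus is a mixture of the moduli produced by delays, and this leads to the main result. We will use the elementary bound

$$1+\sum_{t\ge1}\frac{\min\{t,\tau\}}{t^{3/2}}\le4\sqrt{1+\tau},\qquad\tau=0,1,\dots, \tag{3.2}$$

which follows for $\tau\ge1$ from $\sum_{t\le\tau}t^{-1/2}\le2\sqrt\tau-1$ and $\sum_{t>\tau}t^{-3/2}\le2/\sqrt\tau$.

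**Proposition 3.1:** For all $C,D>0$, $\epsilon\ge0$, $N\ge1$, and every modulus $\omega$,

$$\max\Big\{\min\{CD,\epsilon\},\ \frac{DV_N}{14\sqrt N}\Big\}\le\mathcal E_N\le\min\Big\{CD,\ 4\epsilon+306\,\frac{DV_N}{\sqrt N}\Big\}.$$

In particular, Eq. (1.4) holds.

**Proof:** Write $\omega_C(t)=\min\{\omega(t),Ct\}$, which is again a modulus.

*Lower bound.* Let $\lambda_0=C$, $\lambda_t=\omega_C(t)-\omega_C(t-1)$ for $1\le t\le N$, and $\lambda_{N+1}=0$. This sequence is nonincreasing. For each $\tau=0,\dots,N$, take one component with delay $\tau$ and Lipschitz constant $C_\tau=(\lambda_\tau-\lambda_{\tau+1})/2$. Then

$$2\sum_\tau C_\tau=C,\qquad2\sum_\tau C_\tau\min\{t,\tau\}=\omega_C(t),\quad1\le t\le N.$$

So the instance of Lemma 3.2, with $\tilde g_k$ equal to the sum of the delayed subgradients, satisfies Assumption 1.1 over the $N$ calls. These identities and (3.2) give $V_N\le8\sum_\tau C_\tau\sqrt{1+\tau}$. Hence

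$$\mathcal E_N\ge\frac{DV_N}{8\sqrt{2N+1}}\ge\frac{DV_N}{14\sqrt N}.$$

For the other lower bound, answer every query with value $0$ and vector $0$. Then choose a unit vector $w$ orthogonal to $z_0,\dots,z_N$, and let

$$f(x)=\min\{C,\epsilon/D\}\max\{w'x,-D\}.$$

The vector $0$ is an $\epsilon$-subgradient at each $z_k$, and the error is $\min\{CD,\epsilon\}$.

*Upper bound.* The point $x_0$ has error at most $CD$. If $\omega(t)>Ct$ for all $t\le N$, then $V_N\ge C\sqrt N$ and we are done. Otherwise let $b\le N$ be the smallest positive integer with $\omega(b)\le Cb$. Run (1.2) for $K=\lfloor N/b\rfloor$ steps, querying each iterate $b$ times and averaging the answers. An average of $\epsilon$-subgradients at one point is an $\epsilon$-subgradient, and the averaged noise has modulus $\tilde\omega(t)=\omega(bt)/b=\omega_C(bt)/b$ at integers $t\ge1$.

Since $\omega_C(t)=Ct$ for $t<b$, we have $V_N\ge C\sqrt b$. Eq. (2.7), applied to $\omega_C$ on consecutive ranges of length $b$, gives $V_N\ge\sqrt b\sum_{t\le K}\tilde\omega(t)t^{-3/2}$. Hence the sum $\tilde S_K$ associated with $\tilde\omega$ is at most $2V_N/\sqrt b$. Since $K\ge N/(2b)$, we get $\tilde S_K/\sqrt K\le2\sqrt2\,V_N/\sqrt N$, and Prop. 2.2 completes the proof. **Q.E.D.**

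For $\omega(t)=Rt$ with $R\le C$, Eq. (1.4) reads $\mathcal E_N\asymp\min\{CD,\ \epsilon+RD+CD/\sqrt N\}$. Thus, in high dimension, no deterministic method improves the order of the tolerance of [NeB10], even with exact function values.

## 4. THE EXACT CONSTANT FOR SQUARE-ROOT NOISE

In this section $\omega(t)=\sigma\sqrt t$ with $\sigma>0$, and $\epsilon=0$. The parameters $C,D,\sigma$ are fixed, and asymptotic notation refers to $N\to\infty$. We first sharpen Lemma 2.1 by using all lags in place of the dyadic ones.

**Lemma 4.1:** For a run of length at most $N$ and every $h\ge1$,

$$|\bar a_h|\le\sigma\sqrt N\Big(\frac1\pi\sum_{t<h}\frac{\sqrt{q_t}}t+11\max_{t\le h}\sqrt{q_t}\Big).$$

**Proof:** Extend $r_k$ and $\delta_k=x_{k+1}-x_k$ by zero outside the run. Two indices at distance $j<h$ lie together in $h-j$ windows, so

$$\bar a_h=-\sum_{j=1}^{h-1}\Big(1-\frac jh\Big)\sum_kr_k'\delta_{k-j}.$$

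Put $\zeta=e^{2\mathrm i\theta}$, $\hat r=\sum_kr_k\zeta^k$, and $\hat\delta=\sum_k\delta_k\zeta^k$. All integrals below are over $\theta\in(0,\pi)$ with measure $d\theta/\pi$. Define

$$K_h=\sum_{j=1}^{h-1}\Big(1-\frac jh\Big)\zeta^j=\frac{\zeta}{1-\zeta}\Big(1-\frac1h\sum_{j=0}^{h-1}\zeta^j\Big),\qquad F_t=\frac{\sin^2t\theta}{t\sin^2\theta}.$$

Parseval's identity and (1.3) give

$$|\bar a_h|\le\int|K_h|\,\|\hat r\|\,\|\hat\delta\|,\qquad\int F_t\|\hat\delta\|^2=q_t,\qquad\int F_t\|\hat r\|^2=\frac1t\sum_s\|r_{I_s^t}\|^2\le\sigma^2N.$$

By the Cauchy–Schwarz inequality, $\int F_t\|\hat r\|\|\hat\delta\|\le\sigma\sqrt{Nq_t}$. It therefore suffices to prove that

$$|K_h|\le\frac1\pi\sum_{t<h}\frac{F_t}t+F_1+\frac{10}h\sum_{t\le h}F_t. \tag{4.1}$$

By symmetry we may assume $\theta\le\pi/2$. The two expressions for $K_h$ give

$$|K_h|\le\frac h2,\qquad|K_h|\le\frac1{2\sin\theta}+\frac1{2h\sin^2\theta}.$$

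From $\sum_{t\ge1}t^{-2}\sin^2t\theta=\theta(\pi-\theta)/2$ and $\sin\theta\le\theta\le\frac\pi2\sin\theta$, we obtain

$$\frac1\pi\sum_{t\ge1}\frac{F_t}t\ge\frac1{2\sin\theta}-\frac\pi8.$$

Also $\sum_{t\ge h}F_t/t\le2/(h\sin^2\theta)$. Together these inequalities yield

$$|K_h|\le\frac1\pi\sum_{t<h}\frac{F_t}t+1+2\min\Big\{h,\frac1{h\sin^2\theta}\Big\}.$$

If $h\theta\le\pi/2$, then $F_t\ge4t/\pi^2$ for $t\le h$, so $\frac1h\sum_{t\le h}F_t\ge h/5$. Otherwise $h\sin\theta>1$, and

$$\sum_{t\le h}\sin^2t\theta=\frac{2h+1}4-\frac{\sin(2h+1)\theta}{4\sin\theta}\ge\frac h4,$$

so $\frac1h\sum_{t\le h}F_t\ge1/(4h\sin^2\theta)$. Since $F_1=1$, Eq. (4.1) follows in both cases. **Q.E.D.**

**Proposition 4.1:** For $\omega(t)=\sigma\sqrt t$ and $\epsilon=0$,

$$\lim_{N\to\infty}\frac{\sqrt N}{\ln N}\,\mathcal E_N=\frac{\sigma D}\pi.$$

The limit is attained by the output $\bar x_N$ of method (1.2) with $\alpha=\pi D/(\sigma\sqrt N\ln N)$.

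**Proof:** *Upper bound.* Let $\ell=\ln N$, and take the power of two $B\in(N/(2\ell),N/\ell]$. Then $W_B=\sigma\log_2B$, and each of $\alpha\,\omega(B)$, $\alpha N\omega(B)/B$ and $Nv$ is $o(1)$. For a segment of the run of length $N'$, we have $p=O(\sqrt{N'/N})$.

As in the proof of Prop. 2.2, applying (2.4) at all horizons shows that $\max_kd_k=O(1)$ and $\alpha E=O(1)$. Consequently $U=d_s^2+o(1)$, uniformly over all segments, where $s$ is the starting index of the segment.

Choose $s_0\le N/\sqrt\ell$ with $e_{s_0}\le E\sqrt\ell/N$. Then $\alpha Be_{s_0}=o(1)$. On the segment before $s_0$ we have $p=o(1)$, so (2.4) gives

$$d_{s_0}^2+2\alpha\sum_{k<s_0}e_k\le D^2+o(1).$$

From now on, $q_h$ and $\bar a_h$ refer to the segment from $s_0$ to $N$. Applying (2.5) to this segment and adding the preceding relation, we find

$$2\alpha E\le D^2+2\alpha\bar a_B+o(1). \tag{4.2}$$

Next, sum (2.3) over all windows of length $h\le B$ in the segment. For $0\le j<h$, nonnegativity of the $e_k$ gives

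$$\sum_{k=s_0}^{N-1}\big(e_{\max\{k-j,s_0\}}-e_k\big)\le je_{s_0}.$$

Therefore, uniformly in $h\le B$,

$$q_h\le2\alpha\bar a_h+\alpha he_{s_0}+Nv=2\alpha\bar a_h+o(1). \tag{4.3}$$

Put $\gamma=\alpha\sigma\sqrt N/\pi=D/\ell$. By (4.3) and Lemma 4.1, the quantity $q^*=\max_{h\le B}q_h$ satisfies $q^*\le O(1)\sqrt{q^*}+o(1)$, so $q^*=O(1)$. The last term in Lemma 4.1 thus contributes only $o(1)$ to $2\alpha\bar a_h$. Hence there is $\kappa\ge0$ with $\kappa=o(1)$ such that, for all $h\le B$,

$$\max\{q_h,2\alpha\bar a_h\}\le Y_h,\qquad Y_h=\kappa+2\gamma\sum_{t<h}\frac{\sqrt{q_t}}t.$$

Now $Y_{h+1}\le Y_h+2\gamma\sqrt{Y_h}/h\le(\sqrt{Y_h}+\gamma/h)^2$, and so

$$\sqrt{Y_B}\le\sqrt\kappa+\gamma(1+\ln B)\le D+o(1).$$

By (4.2), $2\alpha E\le2D^2+o(1)$. Thus $f(\bar x_N)-f^*\le(1+o(1))D^2/(\alpha N)$, which is the claimed bound.

*Lower bound.* Use (3.1) with $m=1$, $L=\lfloor N/\ln N\rfloor$, and

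$$b_s=\frac\sigma{\pi(s+s_1)},\qquad0\le s\le L.$$

Here $s_1\ge1$ is independent of $N$ and large enough that $\sum_sb_s^2\le C^2$. Write $g_k=u_{l(k)}$ for the selected subgradient. For $s\ge1$, let $\beta_{j,s}=w_j'g_{j-s}$ if $0\le j-s<N$, and let $\beta_{j,s}=0$ otherwise. When $l(k)\le k$ for all $k$, monotonicity of $b_s$ gives

$$0\le\beta_{j,s}\le\frac\sigma{\pi s}.$$

Define the noise in the span of the $w_j$ by

$$w_j'r_{j-s}=-\beta_{j,s},\qquad w_j'r_j=0,\qquad w_j'r_{j+s}=\beta_{j,s},\qquad s\ge1,$$

whenever the time index lies in $\{0,\dots,N-1\}$. So the noise erases coordinate $j$ of the subgradients before time $j$, and returns the erased amounts after time $j$ in reverse order. The vector $g_k+r_k$ lies in the span of $w_0,\dots,w_k$, with coefficients determined by $l(0),\dots,l(k)$. The rule is therefore causal.

It remains to verify (1.3). For an interval $I$ with indicator function $1_I$,

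$$w_j'r_I=\sum_{s\ge1}\beta_{j,s}\big(1_I(j+s)-1_I(j-s)\big).$$

For fixed $j$, the differences in parentheses are all nonnegative or all nonpositive, according to the side of the midpoint of $I$ on which $j$ lies. Hence

$$|w_j'r_I|\le\frac\sigma\pi\Big|\sum_{k\in I,\ k\ne j}\frac1{k-j}\Big|.$$

Hilbert's inequality [HLP52] states that

$$\sum_j\Big|\sum_{k\ne j}\frac{y_k}{k-j}\Big|^2\le\pi^2\sum_ky_k^2,\qquad\forall\ y\in\ell_2(\mathbb Z).$$

With $y=1_I$ it gives $\|r_I\|\le\sigma\sqrt{|I|}$. By Lemma 3.1,

$$\mathcal E_N\ge\frac{D\sum_sb_s}{\sqrt{N+L+1}}=\big(1+o(1)\big)\frac{\sigma D\ln N}{\pi\sqrt N}.$$

**Q.E.D.**

## 5. CONVERGENCE PROPERTIES FOR f WITH A SHARP SET OF MINIMA

Suppose now that, for some $\mu>0$,

$$f(x)-f^*\ge\mu\,dist(x,X^*),\qquad\forall\ x\in X. \tag{5.1}$$

For $\epsilon=0$, it is shown in [NeB10] that the optimal value can be reached when $\sup_k\|r_k\|<\mu$. Johnstone and Moulin [JoM20] obtain linear rates under that condition by decreasing the stepsize geometrically. Using the same device, we show that the threshold depends only on the long-run noise level

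$$\bar R=\lim_{t\to\infty}\frac{\omega(t)}t.$$

Individual errors may be much larger than $\mu$.

**Proposition 5.1:** Let (5.1) hold, with $\epsilon=0$ and $d_0\le D$.

(a) Suppose that $\bar R<\mu$. Choose a power of two $B$ with $\rho=\omega(B)/(B\mu)<1$, and an integer $K$ such that

$$K\ge\max\Big\{\frac{64H^2}{(1-\rho)^2\mu^2},\ \frac{8\,\omega(B)}{(1-\rho)\mu}\Big\},\qquad H^2=G^2+\frac{6W_B^2}{1-\rho}.$$

Let $y_0=x_0$. Let $y_{j+1}$ be the output of $K$ steps of (1.2), started at $y_j$, with $\alpha=2^{-j}D/(H\sqrt K)$. Then $dist(y_j,X^*)\le2^{-j}D$ for all $j$.

(b) If $\bar R\ge\mu$, then no deterministic method that uses only the vectors $\tilde g_k$ converges to $X^*$ on all such instances.

**Proof:** (a) Consider one stage, with its iterates indexed from $0$, and put $Y=2\alpha E$. By (5.1), $U\le U_0+\rho Y$, where

$$U_0=d_0^2+2\alpha\,\omega(B)d_0+K\alpha^2G^2.$$

For $\lambda=(1+\rho)/2$, Eq. (2.4) gives $Y\le U/\lambda+3p^2/(1-\lambda)$. Solving for $Y$, we obtain

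$$Y\le\frac{2U_0}{1-\rho}+\frac{12p^2}{(1-\rho)^2}.$$

If the stage starts within distance $D_j=2^{-j}D$ of $X^*$, it follows that

$$f(y_{j+1})-f^*\le\frac Y{2\alpha K}\le\frac{D_j}{1-\rho}\Big(\frac{2H}{\sqrt K}+\frac{2\,\omega(B)}K\Big)\le\frac{\mu D_j}2.$$

By (5.1), this completes the induction.

(b) Concavity gives $\omega(t)\ge\mu t$ for all $t$. On $X=[-D,D]$ with $x_0=0$, both $f(x)=\mu x$ and $f(x)=-\mu x$ satisfy (5.1), and both admit the answers $\tilde g_k\equiv0$. Their minimizers are different. **Q.E.D.**

## 6. IMPLICATIONS FOR DISTRIBUTED METHODS

We return to the network of Section 1, with $f=\sum_{i=1}^mf_i$ and each $f_i$ convex and $C_i$-Lipschitz. At iteration $k$, the center broadcasts $x_k$. From node $i$ it receives a subgradient of $f_i$ at $x_{k-\tau_i}$, or nothing if $k<\tau_i$. Delayed methods of this kind were studied in [NBB01]. The known bounds for general convex losses that we are aware of scale with the square root of the largest delay [LSZ09] or of the mean delay [QuK15]. The correct quantity here is the weighted sum of the square roots of the delays.

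**Proposition 6.1:** Let the delays be fixed integers $0\le\tau_i\le N$, let $d_0\le D$, and put

$$\Gamma=\sum_{i=1}^mC_i\sqrt{1+\tau_i}.$$

Method (1.2), with $\tilde g_k$ the sum of the vectors received at iteration $k$ and with the stepsize of Prop. 2.2, satisfies

$$f(\bar x_N)-f^*\le864\,\frac{D\Gamma}{\sqrt N}.$$

In dimension $n\ge3N+2$, no deterministic method can guarantee an error below $D\Gamma/\sqrt{2N+1}$.

**Proof:** By Lemma 3.2, Assumption 1.1 holds with $C=\sum_iC_i$ and $\omega(t)=2\sum_iC_i\min\{t,\tau_i\}$. By (3.2), $S_N\le8\Gamma$. The upper bound now follows from Prop. 2.2, and the lower bound is Lemma 3.2. **Q.E.D.**

For example, let $C_i=C/m$, and suppose that one node has delay $m^2\le N$ while the others have none. The mean delay is $m$, but $\Gamma\le2C$, so the slow node does not affect the order of the error.

If the nodes also round their messages with error feedback, the two moduli add, and $S_N$ increases by at most $3m\sqrt n/Q$. Provided that the iterates are broadcast exactly, the rate remains $O(N^{-1/2})$ for every fixed $Q$.
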